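# Sharp Mixing Time Bounds for Randomized Policies in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many finite sample guarantees in reinforcement learning are stated in terms of the largest mixing time of a policy. Some take this maximum over deterministic policies, while those for actor-critic and primal-dual methods take it over randomized policies. In this paper, we determine how far apart the two parameters can be. If every deterministic policy mixes within $\tau$ steps, then every randomized stationary policy mixes within $\mathcal O(\tau^2)$ steps, whatever the numbers of states and actions. An example with two actions shows that this order is attained.

We also consider a prescribed sequence of policies that moves by at most $\beta$ per step. After $\tilde{\mathcal O}(\tau^2)$ steps, the law of the state follows the current stationary distribution with error $\tilde{\mathcal O}(\tau^3\beta)$, and the exponent $3$ is optimal.

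## 1. Introduction

A reinforcement learning (RL) agent that follows a policy in a Markov decision process (MDP) observes correlated samples. Finite sample guarantees account for this correlation through a mixing time. Since the policies that will be used are not known in advance, one takes the largest mixing time over a class of policies.

Two classes are in common use. Analyses of primal-dual, actor-critic (AC) and mirror descent methods use all randomized stationary policies [2, 9, 16, 18]. Analyses of value-based and model-based methods often use only the deterministic ones [10, 17]. Jin and Sidford [10] count this weaker hypothesis among the advantages of their method over [9, 16], and recent work still treats the two definitions separately [20]. Comparing such guarantees requires an answer to the following question.

*If every deterministic policy mixes within $\tau$ steps, how slowly can a randomized policy mix?*

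A qualitative answer was given by Khodadadian, Doan, Romberg and Maguluri [11], whose analysis of natural AC assumes only that deterministic policies are ergodic. They write a randomized policy as a convex combination of deterministic ones, transfer ergodicity through this decomposition, and then treat the time-varying chain by freezing the policy over short windows. Their transfer costs an exponential factor, and depends on the size of the MDP and on its smallest multi-step transition probabilities. To our knowledge, neither a bound in terms of $\tau$ alone nor a separation between the two parameters was known.

We follow the plan of [11], but apply the decomposition to the stationary law of one transition. In this form it can be carried along a whole path at no cost, and it gives the exact order.

**Main contributions:**

- We prove that every randomized policy mixes within $C\tau^2$ steps, for a universal constant $C$. Neither reversibility nor laziness is assumed.
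- We construct MDPs in which the uniform policy needs $\Omega(\tau^2)$ steps. Hence the worst case is $\Theta(\tau^2)$, and the two mixing hypotheses are not equivalent up to constants.
- For prescribed policies that vary at speed $\beta$, we prove a tracking error of $\tilde{\mathcal O}(\tau^3\beta)$. We show that tracking can fail at speed $\beta=\mathcal O(\tau^{-3})$.
- For adaptively chosen policies, such as the iterates of AC, we show that the bias of time averages does not suffer the quadratic loss.

### 1.1. Related works

**Uniform mixing:** The closest result is the mixing lemma of [11]. Suppose all $r$-step transition probabilities of all deterministic policies are at least $e$. Its proof shows that those of a randomized policy are at least $eN^{1-r}$, where $N=|\mathcal S|(|\mathcal A|-1)+1$. Arda and Eryilmaz [2, Lemma 4.5] obtain a finite uniform mixing time by compactness, and an explicit one under a one-step minorization. Zurek and Chen [20] compare the randomized mixing time with smaller parameters based on the deviation matrix.

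**Decomposition of policies:** It is classical that stationary state-action frequencies are mixtures of those of deterministic policies [7]; see also [14]. Proposition 5.1 is a version of this fact in which the same weights also decompose the solution of the Poisson equation. It follows from Cramer's rule, and we claim no novelty for that identity.

**Mixing at random times:** Mixing at an averaged time is governed by hitting times, and for lazy reversible chains it is equivalent to ordinary mixing [1, 15]. The equivalence fails without reversibility, which is the main difficulty here. We use two known ideas to overcome it. The first is that entropy increments control the distance between the laws of a chain started at neighboring points, as in Benjamini, Duminil-Copin, Kozma and Yadin [3]. The second is the zero-two law of Ornstein and Sucheston [13] and Foguel [8]. We prove the quantitative forms that we need.

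**Time-varying chains:** Comparison with a frozen chain is used in [11, 18, 19], building on [5], and in adiabatic theorems for Markov chains [6]. It gives an error of order $\beta$ times the square of the randomized mixing time. Even with our first theorem, this is $\tau^4\beta$. The Poisson equation method that we use for time averages is from stochastic approximation [4].

## 2. Mixing Times of Markov Decision Processes

We consider an MDP with finite state set $\mathcal S$, finite action set $\mathcal A$, and transition probabilities $\mathcal P(s'|s,a)$. Rewards play no role. A stationary policy $\pi$ induces the transition matrix $P_\pi(s,s')=\sum_a\pi(a|s)\mathcal P(s'|s,a)$. We denote deterministic policies by $d$.

Measures are row vectors and functions are column vectors. For a signed measure $\alpha$, a matrix $K$ and a function $f$, define
$$\|\alpha\|=\tfrac12\sum_s|\alpha(s)|,\qquad \|K\|=\max_s\|K(s,\cdot)\|,\qquad \mathrm{sp}(f)=\max f-\min f .$$
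Multiplication by a stochastic matrix does not increase these norms. Viewing policies as matrices, we have $\|P_\pi-P_{\pi'}\|\le\|\pi-\pi'\|$.

For stochastic $K$, let $\delta(K)=\max_{x,y}\|K(x,\cdot)-K(y,\cdot)\|$. This coefficient is submultiplicative [12, Chapter 4]. If $\alpha$ has total mass zero, then $\|\alpha K\|\le\delta(K)\|\alpha\|$ and $|\alpha f|\le\|\alpha\|\,\mathrm{sp}(f)$.

When $P_\pi$ has a unique stationary distribution $\mu_\pi$, we set
$$t_{\rm mix}(\pi)=\min\Big\{t\ge1:\ \max_s\|P_\pi^t(s,\cdot)-\mu_\pi\|\le\tfrac14\Big\}.$$
The *edge measure* of $\pi$ is $\nu_\pi(x,y)=\mu_\pi(x)P_\pi(x,y)$. Both of its marginals equal $\mu_\pi$.

Throughout, $C$, $C_i$, $c_i$ and the constants in $\mathcal O(\cdot)$ are universal, and we do not optimize them. The notation $\tilde{\mathcal O}(\cdot)$ hides logarithms.

## 3. Main Result: Dimension-Free Mixing Bounds for Randomized Policies

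Our only hypothesis is a quantitative form of the one in [11].

**Assumption 3.1.** There is an integer $\tau$ such that, for each deterministic policy $d$, the matrix $P_d$ is irreducible and $t_{\rm mix}(d)\le\tau$.

It follows that $\delta(P_d^t)\le2^{-\lfloor t/\tau\rfloor}$. Every $P_\pi$ is also irreducible, since it dominates a positive multiple of some $P_d$.

**Theorem 3.1.** *Under Assumption 3.1, every stationary policy $\pi$ satisfies*
$$t_{\rm mix}(\pi)\le C\tau^2 .$$
*Conversely, for each integer $L\ge8$ there is an MDP with $2L$ states and two actions that satisfies Assumption 3.1 with $\tau=3000L$, and whose uniform policy has mixing time greater than $L^2/256$.*

Irreducibility is only a convenience in this theorem. Without it, mix every transition law with the uniform distribution, with weight $\kappa>0$. This multiplies $\delta(P_\pi^t)$ by $(1-\kappa)^t$, so Assumption 3.1 holds with $2\tau$. Letting $\kappa\to0$ gives the upper bound with $8C$ in place of $C$.

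The next theorem concerns time-varying chains.

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $(\pi_t)$ be a non-random sequence of policies with $\|\pi_{t+1}-\pi_t\|\le\beta$. Let $p_0$ be any distribution and $p_{t+1}=p_tP_{\pi_t}$. Then, with $W=\lceil C\tau^2\log^2(2\tau)\rceil$,*
$$\|p_t-\mu_{\pi_t}\|\le 2^{-\lfloor t/W\rfloor}+16\,\tau W\beta\qquad\text{for all }t\ge0 .$$
*Conversely, for arbitrarily large $\tau$ there are such an MDP and such a sequence, with $\beta\le C\tau^{-3}$, for which $\|p_t-\mu_{\pi_t}\|\ge3/8$ infinitely often.*

We state two corollaries for use in RL. The first gives values for the constants in the usual uniform ergodicity hypothesis.

**Corollary 3.1.** *Under Assumption 3.1, $\|P_\pi^t(s,\cdot)-\mu_\pi\|\le2\rho^t$ for all $\pi,s,t$, where $\rho=2^{-1/(C\tau^2)}$.*

Theorem 3.2 does not cover policies that depend on the trajectory. For these, the decomposition behind both theorems controls time averages.

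**Corollary 3.2.** *Let Assumption 3.1 hold. Let $\pi_t$ be any function of the history up to $S_t$, and let $A_t\sim\pi_t(\cdot|S_t)$. For $f:\mathcal S\times\mathcal A\to[0,1]$, put $g_\pi=\sum_{s,a}\mu_\pi(s)\pi(a|s)f(s,a)$. Then*
$$\Big|\mathbb E\sum_{t=0}^{n-1}\big(f(S_t,A_t)-g_{\pi_t}\big)\Big|\le4\tau+12\tau^2\sum_{t=1}^{n-1}\mathbb E\|\pi_t-\pi_{t-1}\| .$$

This is the bound that the Poisson equation method would give if all randomized policies mixed within $\tau$ steps.

## 4. Need for the Exponents and for All Deterministic Policies

In this section we prove the converse parts of both theorems. We then show that the hypothesis cannot be restricted to the policies appearing in a single decomposition.

Consider the state space $\{0,1\}\times\mathbb Z_L$, where $L\ge8$. We call the two coordinates the *lane* and the *position*. In each step, the position $x$ is updated first:

- In lane $0$, it moves to $x+1$ under every action.
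- In lane $1$, it moves to $x$ under action $a_0$, to $x+2$ under $a_1$, and to $0$ under $a_2$.

The lane then flips with probability $1/L$, independently of everything else.

**Lemma 4.1.** *This MDP satisfies Assumption 3.1 with $\tau=3000L$.*

The proof is in Appendix B. The reason is that no deterministic policy can imitate lane $0$ while in lane $1$, so the random time of a lane change randomizes the position.

**(I) The exponent 2.** Keep only $a_0$ and $a_1$, and let $\pi^0$ be the uniform policy. The matrix $P_{\pi^0}$ is doubly stochastic, so $\mu_{\pi^0}$ is uniform.

Start at position $0$, and let $Y_t$ be the position lifted to $\mathbb Z$. Then $Y_t-t$ is a martingale with increments bounded by $1$. For $t\le L^2/256$, Chebyshev's inequality gives $\mathbb P(|Y_t-t|<L/8)\ge3/4$. The corresponding arc has at most $L/4+1\le3L/8$ points, so the distance from stationarity is at least $3/8$. This proves the converse in Theorem 3.1.

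**(II) The exponent 3.** Keep all three actions. Let $L\ge2^{20}$ be a power of two, and put
$$\beta=2^{30}L^{-3},\qquad b_t=\beta\big(L/16-\mathrm{dist}(t+1,L\mathbb Z)\big)_+ .$$
Let $\pi_t$ play $a_2$ with probability $b_t$, and otherwise play as $\pi^0$. Then $\|\pi_{t+1}-\pi_t\|\le\beta$.

Call a use of $a_2$ in lane $1$ a *reset*. Immediately after a reset, $Y_t-t$ is within $L/16$ of $0$ modulo $L$. At all other steps, $Y_t-t$ changes by a martingale difference $\xi_t\in\{-1,0,1\}$. We put $\xi_t=0$ at resets.

Condition on the past at time $iL-L/2$. The lane at time $iL-1$ is $1$ with probability at least $\frac12\big(1-(1-2/L)^{L/2-1}\big)\ge\frac14$. It then stays $1$ for $L/32$ steps with probability at least $\frac12$, and during these steps $b_t\ge\beta L/32$. Hence the interval $[iL-L/2,iL+L/2)$ contains a reset with conditional probability at least
$$\tfrac18\big(1-e^{-\beta L^2/1024}\big)\ge2^{16}/L .$$

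Fix $t\ge L^2$ with $b_t=0$, and consider the preceding $L^2/2^{13}$ steps. They contain at least $L/2^{14}$ of these intervals, so they contain a reset with probability at least $1-e^{-4}\ge7/8$. By Doob's inequality, with probability at least $7/8$ all partial sums of the $\xi$'s over this window are smaller than $L/32$ in absolute value.

On both events, $Y_t$ is at distance less than $L/8$ from $t$ modulo $L$. Since $\mu_{\pi_t}$ is uniform, $\|p_t-\mu_{\pi_t}\|\ge3/8$. This proves the converse in Theorem 3.2.

**(III) All deterministic policies.** Now let the state consist of a counter $c\in\{-L,\dots,L\}$ and a bit. Action $+$ replaces $c$ by $\min(\max(c,0)+1,L)$, and action $-$ acts symmetrically. The bit is redrawn uniformly whenever the new counter is $\pm L$.

Each of the two constant policies is exactly stationary after $L$ steps. Under their average, started from $c=0$, the bit cannot change before a run of $L$ equal actions. At time $t$ it therefore differs from its initial value with probability at most $t2^{-L}$, and the mixing time is at least $2^{L-2}$. Thus the mixing times of the policies in one decomposition cannot give a subexponential bound.

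## 5. Proofs of Theorems 3.1 and 3.2: Decomposition and Entropy Analysis

Both upper bounds use Assumption 3.1 only through the following proposition.

Fix a state $o$. For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $f_\pi(s)=\sum_a\pi(a|s)f(s,a)$ and $g_\pi=\mu_\pi f_\pi$. Let $h_\pi$ be the unique solution of
$$(I-P_\pi)h_\pi=f_\pi-g_\pi\mathbf 1,\qquad h_\pi(o)=0 .$$

**Proposition 5.1.** *Under Assumption 3.1, for every $\pi$ there is a probability distribution $\lambda$ on deterministic policies such that $\nu_\pi=\sum_d\lambda_d\nu_d$, and $h_\pi=\sum_d\lambda_dh_d$ for every $f$. Consequently:*

1. *$\mathrm{sp}(h_\pi)\le2\tau\,\mathrm{sp}(f)$.*
2. *$\big\|\frac1n\sum_{j<n}P_\pi^j-\mathbf 1\mu_\pi\big\|\le2\tau/n$ for all $n\ge1$.*
3. *$\|\mu_{\pi'}-\mu_\pi\|\le2\tau\|\pi'-\pi\|$ for all $\pi'$.*
4. *For each $n\ge0$ there are random paths $(Z_0,\dots,Z_{\tau+n})$ and $(Z'_0,\dots,Z'_\tau)$ such that $Z_0=Z_0'$, every consecutive pair in either path has law $\nu_\pi$, and $\mathbb P(Z_{\tau+n}=Z'_\tau\mid Z_0)\ge1/2$.*

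### 5.1. Proof of Proposition 5.1

Let $N_\pi=I-P_\pi+\mathbf 1e_o^\top$ and $v_\pi=h_\pi+g_\pi\mathbf 1$, so that $N_\pi v_\pi=f_\pi$.

The matrix $N_d$ fixes $\mathbf 1$ and agrees with $I-P_d$ modulo constants. Hence $\det N_d=\prod(1-z)$, where $z$ runs over the eigenvalues of $P_d$ other than $1$. These lie in the open unit disc and are closed under conjugation, so $\det N_d>0$.

By Cramer's rule, $v_\pi(x)\det N_\pi$ is the determinant of $N_\pi$ with column $x$ replaced by $f_\pi$. In this matrix, and in $N_\pi$, row $s$ is the $\pi(\cdot|s)$-average of the rows given by the individual actions. Put $w_d=\prod_s\pi(d(s)|s)$. Multilinearity gives
$$\det N_\pi=\sum_dw_d\det N_d,\qquad v_\pi\det N_\pi=\sum_dw_d\,v_d\det N_d .$$
Thus $v_\pi=\sum_d\lambda_dv_d$, where $\lambda_d=w_d\det N_d/\det N_\pi$ does not depend on $f$.

Evaluating at $o$ gives $g_\pi=\sum_d\lambda_dg_d$, and hence $h_\pi=\sum_d\lambda_dh_d$. The choice $f(s,a)=\mathbb 1\{s=x\}\mathcal P(y|x,a)$ gives the identity for $\nu_\pi$. We now derive the four consequences.

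1. We have $h_d(x)-h_d(y)=\sum_{t\ge0}\big(P_d^tf_d(x)-P_d^tf_d(y)\big)\le\mathrm{sp}(f)\sum_t2^{-\lfloor t/\tau\rfloor}=2\tau\,\mathrm{sp}(f)$. Now average over $d$.
2. Let $f$ be the indicator of a set of states. Then $\sum_{j<n}P_\pi^jf-ng_\pi\mathbf 1=h_\pi-P_\pi^nh_\pi$, whose entries are at most $2\tau$ in absolute value.
3. For the same $f$, we have $\mu_{\pi'}f-\mu_\pi f=\mu_{\pi'}(I-P_\pi)h_\pi=\mu_{\pi'}(P_{\pi'}-P_\pi)h_\pi$. Apply part 1.
4. Draw $d\sim\lambda$, and then $Z_0=Z'_0\sim\mu_d$. Given these, let both paths follow $P_d$, with their endpoints maximally coupled. Each consecutive pair has law $\sum_d\lambda_d\nu_d=\nu_\pi$. The conditional laws of the two endpoints are at distance at most $\delta(P_d^\tau)\le1/2$. ∎

### 5.2. Proof of Theorem 3.1

Assumption 3.1 remains true when $\tau$ is increased. At the cost of enlarging $C$, we may therefore assume in both theorems that $\tau$ exceeds a large universal constant. We do so from here on, including in Appendix A.

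We begin with some notation and four lemmas, which are proved in Appendix A. Fix $\pi$, and write $P,\mu,\nu$ for $P_\pi,\mu_\pi,\nu_\pi$. Define
$$u=8\tau,\qquad \Gamma=\frac1u\sum_{j<u}P^j,\qquad k=\lceil4\log_2\tau\rceil,\qquad M=ku,$$
$$\Lambda=\log(1+M)\le2\log\tau,\qquad \zeta=M2^{-k}\le\tau^{-2}.$$
Proposition 5.1(2) gives the first inequality below. Hence $\delta(\Gamma)\le\frac12$, which gives the second:
$$\|\Gamma-\mathbf 1\mu\|\le\tfrac14,\qquad\|\Gamma^k-\mathbf 1\mu\|\le2^{-k}.\tag{5.1}$$

**Lemma 5.1.** *For every distribution $p$ and every $t\ge M$, we have $\sum_w\big(pP^t(w)-M\mu(w)\big)_+\le\zeta$.*

Densities larger than $M$ are therefore negligible. We use an entropy truncated at that level:
$$\Phi(z)=\int_0^z\log\big(1+\min(y,M)\big)\,dy,\qquad J(p\,|\,q)=\sum_wq(w)\,\Phi\Big(\frac{p(w)}{q(w)}\Big).$$
The function $\Phi$ is convex, and $0\le J\le\Lambda$ regardless of $|\mathcal S|$. Let $B(z,y)=\Phi(z)-\Phi(y)-\Phi'(y)(z-y)\ge0$.

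**Lemma 5.2.** *Let $U,V\ge0$ be random variables with mean one, such that $\mathbb E(U-M)_+\le\zeta$ and $\mathbb E(V-M)_+\le\zeta$. Then*
$$(\mathbb E|V-U|)^2\le12\,\mathbb EB(V,U)+8\zeta^2 .$$

The next lemma finds a time scale $T$ at which one transition reveals little about the state $T$ steps later.

**Lemma 5.3.** *Let $(X_j)$ be the stationary chain with matrix $P$. There is an integer $T\in[\tau^{7/4},\tau^2]$ such that*
$$\mathbb E\,\|P^{T+j}(X_0,\cdot)-P^T(X_j,\cdot)\|^2\le100\,j/T\qquad\text{for }0\le j\le u .$$

The last lemma is a quantitative zero-two law. It holds for any stochastic matrix.

**Lemma 5.4.** *If $H,n\ge1$ and $\|P^H-P^{H+n}\|\le\frac12$, then $\|P^t-P^{t+n}\|\le\sqrt{2(H+n)/t}$ for all $t\ge1$.*

Fix $T$ from Lemma 5.3, and put $\varepsilon=1/50$.

**Step 1: at scale $T$, most states differ only by a time shift.** Let $G$ be the set of states $x$ such that
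$$\frac1u\sum_{j<u}\mathbb P\Big(\|P^{T+j}(x,\cdot)-P^T(X_j,\cdot)\|>\varepsilon\ \Big|\ X_0=x\Big)\le\frac18 .$$
By Lemma 5.3 and Markov's inequality,
$$\eta:=\mu(G^c)\le\frac{800u}{\varepsilon^2T}=\mathcal O(\tau/T).\tag{5.2}$$
In particular, $\eta\le1/20$.

For $x\in G$, let $\Omega_x$ be the set of states $z$ such that $\|P^{T+j}(x,\cdot)-P^T(z,\cdot)\|\le\varepsilon$ for some $j<u$. Then $\Gamma(x,\Omega_x)\ge7/8$, so $\mu(\Omega_x)\ge5/8$ by (5.1). Any two of these sets therefore intersect.

Fix $x_*\in G$, and put $q_i=P^{T+i}(x_*,\cdot)$. For $x\in G$, a point of $\Omega_x\cap\Omega_{x_*}$ yields $j,j'<u$ with $\|P^{T+j}(x,\cdot)-q_{j'}\|\le2\varepsilon$. Set $\theta(x)=u-j+j'\in[0,2u]$. Multiplying by $P^{u-j+i}$, we get
$$\|P^{T+u+i}(x,\cdot)-q_{\theta(x)+i}\|\le2\varepsilon\qquad\text{for all }x\in G,\ i\ge0 .\tag{5.3}$$

**Step 2: shifts that are small at scale $T$ decay afterwards.** Call integers $a,b\in[0,5u]$ *linked* if $\|q_a-q_b\|\le6\varepsilon$. We claim that linked integers satisfy
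$$\|P^{t+a}-P^{t+b}\|\le\sqrt{6T/t}\qquad\text{for all }t\ge1 .\tag{5.4}$$

We may assume that $n=b-a>0$. Then $\|q_i-q_{i+n}\|\le6\varepsilon$ for all $i\ge5u$. By (5.3),
$$\|P^r(x,\cdot)-P^{r+n}(x,\cdot)\|\le10\varepsilon=\tfrac15\qquad\text{for all }x\in G,\ r\ge T+6u .$$
From any state $x$, the chain visits $G$ before time $u$ with probability at least $\Gamma(x,G)\ge\frac34-\eta\ge\frac7{10}$. Since $T\ge7u$, the strong Markov property gives
$$\|P^{2T}-P^{2T+n}\|\le\tfrac3{10}+\tfrac15=\tfrac12 .$$
As $2T+n\le3T$, Lemma 5.4 proves (5.4).

**Step 3: a typical path produces a short chain of links.** Give the pair $(x,y)$ the *length*
$$D(x,y)=\|P^{T+1}(x,\cdot)-P^T(y,\cdot)\| .$$
By Lemma 5.3, $\mathbb E_\nu D^2\le100/T$. Call a path $x_0,\dots,x_\ell$ with $1\le\ell\le17\tau$ *regular* if:

- (R1) $x_0$ and $x_\ell$ belong to $G$;
- (R2) every edge has length at most $\varepsilon$;
- (R3) the edges with an endpoint outside $G$ have total length at most $\varepsilon$;
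- (R4) the path has total length at most $1700\tau/\sqrt T$.

Suppose each edge of a random path has law $\nu$. No independence is needed. By union bounds and the Markov and Cauchy–Schwarz inequalities, the four conditions fail with probabilities at most
$$2\eta,\qquad\frac{1700\tau}{\varepsilon^2T},\qquad\frac{170\tau\sqrt{2\eta}}{\varepsilon\sqrt T},\qquad\frac1{10},$$
respectively. By (5.2) and $T\ge\tau^{7/4}$, the first three are $\mathcal O(\tau^{-1/4})$. Hence the path is regular with probability at least $4/5$.

Now fix a regular path. By (R2) and (R3), the length between consecutive visits to $G$ is at most $\varepsilon$. Put $i_0=0$. Let $i_{r+1}$ be the first visit to $G$ at which the length accumulated since $i_r$ is at least $\varepsilon$, or $\ell$ if there is none. Stop when $i_m=\ell$. Each piece has length at most $2\varepsilon$. By (R4) and $T\le\tau^2$,
$$m\le1+\frac{1700\tau}{\varepsilon\sqrt T}\le\frac{10^5\tau}{\sqrt T}.$$

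Let $F_i=P^{T+u+\ell-i}(x_i,\cdot)$. Then $\|F_i-F_{i+1}\|\le D(x_i,x_{i+1})$. By (5.3), $F_{i_r}$ is within $2\varepsilon$ of $q_{a_r}$, where $a_r=\theta(x_{i_r})+\ell-i_r\in[0,5u]$. Consequently $a_r$ and $a_{r+1}$ are linked. Summing (5.4) over $r$, we obtain
$$\|P^{t+\theta(x_0)+\ell}-P^{t+\theta(x_\ell)}\|\le m\sqrt{6T/t}\le10^5\tau\sqrt{6/t}.\tag{5.5}$$
Fix $t=C_1\tau^2$, where the integer $C_1$ makes the right side at most $1/16$.

**Step 4: two paths with the same ends.** Let $0\le n<16\tau$, and take the paths in Proposition 5.1(4). With probability at least $\frac12-\frac25>0$, both are regular and their endpoints agree.

There are thus two regular paths from some $x$ to some $y$, with $\tau+n$ and $\tau$ edges. Applying (5.5) to both gives
$$\|P^{t+\theta(x)+\tau+n}-P^{t+\theta(x)+\tau}\|\le\tfrac18 .$$
Put $t_*=t+17\tau$. Since $\theta(x)\le16\tau$, we have $\|P^{t_*+n}-P^{t_*}\|\le\frac18$ for every $n<16\tau$. Averaging over $n$ and using Proposition 5.1(2),
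$$\|P^{t_*}-\mathbf 1\mu\|\le\frac18+\Big\|\frac1{16\tau}\sum_{n<16\tau}P^n-\mathbf 1\mu\Big\|\le\frac14 .$$
Hence $t_{\rm mix}(\pi)\le(C_1+17)\tau^2$. ∎

#### 5.2.1. Proof of Corollary 3.1

We have $\delta(P_\pi^t)\le2^{-\lfloor t/t_{\rm mix}(\pi)\rfloor}\le2\cdot2^{-t/(C\tau^2)}$. ∎

#### 5.2.2. Proof of Corollary 3.2

For two policies $\pi$ and $\pi'$, the function $h_{\pi'}-h_\pi$ vanishes at $o$ and solves the Poisson equation of $P_{\pi'}$ for
$$\omega=f_{\pi'}-f_\pi+(P_{\pi'}-P_\pi)h_\pi .$$
By Proposition 5.1(1), $|\omega|\le3\tau\|\pi'-\pi\|$. A second application gives $|h_{\pi'}-h_\pi|\le12\tau^2\|\pi'-\pi\|$.

By the Poisson equation, the expectation in the corollary equals $\mathbb E\sum_{t<n}\big(h_{\pi_t}(S_t)-h_{\pi_t}(S_{t+1})\big)$. Rearranged, this is
$$\mathbb E\Big[h_{\pi_0}(S_0)-h_{\pi_{n-1}}(S_n)+\sum_{t=1}^{n-1}(h_{\pi_t}-h_{\pi_{t-1}})(S_t)\Big].$$
The bound follows because $|h_\pi|\le2\tau$. ∎

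### 5.3. Proof of Theorem 3.2

We freeze the policy as in [11], but only over windows of length $\mathcal O(\tau\log\tau)$. The frozen chain need not mix in such a window. We measure its progress with $J$ as a Lyapunov function, using two more lemmas from Appendix A. The first supplies the negative drift.

**Lemma 5.5.** *For every policy $\pi$ and distribution $p$, the sequence $J(pP_\pi^j\,|\,\mu_\pi)$ is non-increasing. If $\|pP_\pi^{2M}-\mu_\pi\|\ge1/16$, then*
$$J(pP_\pi^{2M}\,|\,\mu_\pi)\le J(p\,|\,\mu_\pi)-c_0M/\tau^2,$$
*where $c_0>0$.*

The second bounds the cost of changing the arguments of $J$.

**Lemma 5.6.** *Let $q,q'$ be positive distributions. There is a function $\psi:\mathcal S\to[0,\Lambda]$ with $q\psi\le2\Lambda\|q-q'\|$ such that, for all distributions $p$ and $p'$,*
$$J(p'\,|\,q')\le J(p\,|\,q)+p\psi+\Lambda\|p'-p\| .$$

Write $P_t=P_{\pi_t}$ and $\mu_t=\mu_{\pi_t}$. We may assume that $16\tau W\beta<1$, since otherwise the bound is trivial. As $\Lambda M=\mathcal O(\tau\log^2\tau)$, a large enough $C$ then ensures that
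$$\Lambda\beta M^2\le\frac{c_0M}{56\,\tau^2}.\tag{5.6}$$

We first show that, for every time $s$ and every distribution $p_s$, some $t\in[s,s+W]$ satisfies $\|p_t-\mu_t\|\le1/8$. Suppose this is false.

Consider times $a\ge b\ge s$ with $b\ge a-M$ and $a+3M\le s+W$. Define the frozen chain $r_j=p_aP_b^j$, and put $b'=a+2M$. By telescoping and by Proposition 5.1(3),
$$\|p_{a+j}-r_j\|\le12\beta M^2\quad(j\le3M),\qquad\|\mu_{b'}-\mu_b\|\le6\tau M\beta\le\beta M^2 .$$
It follows that $\|r_{2M}-\mu_b\|\ge\frac18-13\beta M^2\ge\frac1{16}$, so Lemma 5.5 applies.

Let $\psi$ be given by Lemma 5.6 for $q=\mu_b$ and $q'=\mu_{b'}$. For the policy $\pi_b$, the matrix $\Gamma^k$ is a convex combination of $P_b^0,\dots,P_b^{M-1}$. By (5.1), some $j\in[2M,3M)$ therefore satisfies
$$r_j\psi\le r_{2M}\Gamma^k\psi\le\mu_b\psi+\Lambda2^{-k}\le2\Lambda\beta M^2+\Lambda\tau^{-4}.$$
Put $a'=a+j$. Then
$$\begin{aligned}
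J(p_{a'}\,|\,\mu_{b'})&\overset{(a)}{\le}J(r_j\,|\,\mu_b)+14\Lambda\beta M^2+\Lambda\tau^{-4}\\
&\overset{(b)}{\le}J(p_a\,|\,\mu_b)-\frac{c_0M}{2\tau^2},
\end{aligned}$$
where $(a)$ uses Lemma 5.6, and $(b)$ uses Lemma 5.5 and (5.6).

Since $a'-M\le b'\le a'$, we can iterate, starting from $a=b=s$. After $\lfloor2\Lambda\tau^2/(c_0M)\rfloor+1$ rounds, $J$ is negative. Each round takes at most $3M$ steps, so these rounds take $\mathcal O(\tau^2\log\tau)\le W$ steps in all. This contradicts $J\ge0$ and proves the claim.

Next, $\|p_{t+1}-\mu_{t+1}\|\le\|p_t-\mu_t\|+2\tau\beta$ for every $t$. The claim therefore gives
$$\|p_{s+W}-\mu_{s+W}\|\le\tfrac18+2\tau\beta W\le\tfrac14$$
for every choice of $p_s$. Hence $\delta(P_s\cdots P_{s+W-1})\le\frac12$ for all $s$. Finally,
$$p_t-\mu_t=(p_0-\mu_0)P_0\cdots P_{t-1}+\sum_{s=1}^t(\mu_{s-1}-\mu_s)P_s\cdots P_{t-1}.$$
Its norm is at most $2^{-\lfloor t/W\rfloor}+2\tau\beta\sum_{i\ge0}2^{-\lfloor i/W\rfloor}=2^{-\lfloor t/W\rfloor}+4\tau W\beta$. ∎

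### 5.4. Explanation of the main lemmas

By Proposition 5.1(2), a randomized policy forgets its initial state in $\mathcal O(\tau)$ steps if the observation time is also randomized. What it can retain for longer is a phase, such as $Y_t-t$ in Section 4. Proposition 5.1(4) limits this memory, because it joins two states by typical paths of different durations.

The sharp order comes from working on two time scales. Lemma 5.3 selects a scale $T$ over which only a constant amount of entropy is lost. At this scale, any shift of size $\mathcal O(\tau)$ is a chain of $\mathcal O(\tau/\sqrt T)$ links. At a later time $t$, Lemma 5.4 makes each link cost $\mathcal O(\sqrt{T/t})$. The unknown scale $T$ cancels in (5.5), and no logarithm remains.

## 6. Conclusion

We showed that when deterministic policies mix within $\tau$ steps, the worst mixing time of a randomized stationary policy is $\Theta(\tau^2)$. Guarantees stated in terms of the randomized mixing time can thus be restated in terms of the deterministic one. The square is unavoidable for the mixing time itself, but it does not appear in estimates that use only the Poisson equation. For prescribed time-varying policies, the critical speed is $\tau^{-3}$ up to a factor $\log^2\tau$. It remains open whether this factor can be removed, and how large the gap can be when the number of states is much smaller than $\tau$.

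# Appendices

Appendix A proves the lemmas of Section 5, and Appendix B proves Lemma 4.1.

## A. Details of the Proofs of Theorems 3.1 and 3.2

*Proof of Lemma 5.1.* The matrix $\Gamma^k$ is a convex combination of $P^0,\dots,P^{M-1}$. Some $P^j$ has weight at least $1/M$, so $P^j\le M\Gamma^k$ entrywise. For $t\ge M$, this gives
$$pP^t-M\mu\le M\big(pP^{t-j}\Gamma^k-\mu\big).$$
By (5.1), the positive part of the right side has mass at most $M2^{-k}=\zeta$. □

*Proof of Lemma 5.2.* Write $\bar z=\min(z,M)$. The quantity $B(z,y)$ is the integral of $|z-w|\Phi''(w)$ over $w$ between $y$ and $z$, and $\Phi''(w)=1/(1+w)$ for $w<M$. Restricting to $w$ between $\bar y$ and $\bar z$ gives
$$B(z,y)\ge\frac{(\bar z-\bar y)^2}{2(1+y+z)} .$$
Since $\mathbb E(1+U+V)=3$, Cauchy–Schwarz gives $(\mathbb E|\bar V-\bar U|)^2\le6\,\mathbb EB(V,U)$. Also, $\mathbb E|V-U|\le\mathbb E|\bar V-\bar U|+2\zeta$. Squaring proves the lemma. □

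*Proof of Lemma 5.3.* Define
$$I_t=\mathbb E\,J\big(P^t(X_0,\cdot)\,|\,\mu\big)\in[0,\Lambda],\qquad\Delta(t,j)=\mathbb E\|P^{t+j}(X_0,\cdot)-P^t(X_j,\cdot)\|^2 .$$
The function $\Delta(t,j)$ is non-increasing in $t$.

Put $U(w)=P^{t+j}(X_0,w)/\mu(w)$ and $V(w)=P^t(X_j,w)/\mu(w)$. Since $\mathbb E[V(w)\mid X_0]=U(w)$, the linear term of $B$ has mean zero. Therefore
$$\mathbb E\sum_w\mu(w)B\big(V(w),U(w)\big)=I_t-I_{t+j},$$
and in particular $I_t$ is non-increasing.

For $t\ge M$ and fixed $(X_0,X_j)$, Lemma 5.1 allows us to apply Lemma 5.2 on the probability space $(\mathcal S,\mu)$. Taking expectations,
$$\Delta(t,j)\le3(I_t-I_{t+j})+2\zeta^2 .\tag{A.1}$$

Let $t_0=\lceil\tau^{7/4}\rceil\ge M$ and $r=\lfloor\frac15\log_2\tau\rfloor$. Then $2^rt_0\le\tau^2$ and $\Lambda/r\le8$. Hence some $t\in\{t_0,2t_0,\dots,2^{r-1}t_0\}$ satisfies $I_t-I_{2t}\le8$. Put $T=2t$.

The case $j=0$ is trivial. For $1\le j\le u$, let $n=\lfloor t/j\rfloor\ge T/(4j)$. By monotonicity and (A.1),
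$$\Delta(T,j)\le\frac1n\sum_{i<n}\Delta(t+ij,j)\le\frac{24}n+2\zeta^2\le\frac{100j}T .\qquad\square$$

*Proof of Lemma 5.4.* By hypothesis, there is a stochastic matrix $R_1$ such that $\frac12R_1\le P^H$ and $\frac12R_1\le P^{H+n}$ entrywise. Put $K=P^{H+n}$ and $Q=\frac12(I+P^n)$. The matrix $K$ dominates both $\frac12R_1P^n$ and $\frac12R_1$, and hence their average. Thus
$$K=\tfrac12R_1Q+\tfrac12R_0$$
for some stochastic matrix $R_0$.

Since $Q$ commutes with $K$, we have $K^{r+1}=\frac12R_1K^rQ+\frac12R_0K^r$. By induction, there are stochastic matrices $R_{r,j}$ such that
$$K^r=\sum_{j=0}^r2^{-r}\binom rj R_{r,j}\,Q^j .$$

Expand $Q^j$ binomially. Unimodality of the binomial coefficients gives
$$\|Q^j(I-P^n)\|\le2^{-j}\binom j{\lfloor j/2\rfloor}\le\frac1{\sqrt{j+1}} .$$
By Jensen's inequality,
$$\|K^r(I-P^n)\|\le\Big(\sum_{j=0}^r2^{-r}\binom rj\frac1{j+1}\Big)^{1/2}\le\sqrt{\frac2{r+1}} .$$
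Take $r=\lfloor t/(H+n)\rfloor$, and multiply by the remaining power of $P$. □

*Proof of Lemma 5.5.* Put $r_j=pP^j$, $\phi_j=r_j/\mu$ and $J_j=J(r_j\,|\,\mu)$. If $(X_0,X_1)\sim\nu$, then $\mathbb E[\phi_j(X_0)\mid X_1]=\phi_{j+1}(X_1)$. Hence
$$J_j-J_{j+1}=\mathbb EB\big(\phi_j(X_0),\phi_{j+1}(X_1)\big)\ge0 .$$
Let $e_j=\mathbb E|\phi_j(X_0)-\phi_{j+1}(X_1)|$. By Lemmas 5.1 and 5.2,
$$e_j^2\le12(J_j-J_{j+1})+8\zeta^2\qquad\text{for }j\ge M.\tag{A.2}$$

Let $n<64\tau$, and take the paths in Proposition 5.1(4). On the event $Z_{\tau+n}=Z'_\tau$,
$$\begin{aligned}
|\phi_j(Z_0)-\phi_{j+n}(Z_0)|\le{}&\sum_{i<\tau+n}|\phi_{j+i}(Z_i)-\phi_{j+i+1}(Z_{i+1})|\\
&+\sum_{i<\tau}|\phi_{j+n+i}(Z'_i)-\phi_{j+n+i+1}(Z'_{i+1})| .
\end{aligned}$$
This event has probability at least $\frac12$ given $Z_0$, and $Z_0\sim\mu$. Taking expectations gives
$$\|r_j-r_{j+n}\|\le2E_j,\qquad\text{where }E_j=\sum_{i=j}^{j+65\tau-1}e_i .$$
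Averaging over $n$ and using Proposition 5.1(2), we get $\|r_j-\mu\|\le\frac1{32}+2E_j$.

For $M\le j\le2M$, the left side is at least $\frac1{16}$, so $E_j\ge\frac1{64}$. By Cauchy–Schwarz and (A.2),
$$\frac1{64^2\cdot65\,\tau}\le12(J_j-J_{j+65\tau})+520\,\tau\zeta^2 .$$
Since $\zeta\le\tau^{-2}$, this gives $J_j-J_{j+65\tau}\ge c_1/\tau$ with $c_1>0$. The interval $[M,2M]$ contains at least $M/(130\tau)$ consecutive windows of length $65\tau$. Summing over them proves the lemma. □

*Proof of Lemma 5.6.* We have
$$J(p\,|\,q)=\sum_w\int_0^{p(w)}\log\big(1+\min(z/q(w),M)\big)\,dz .$$
The integrand lies in $[0,\Lambda]$, so $J(p'\,|\,q')\le J(p\,|\,q')+\Lambda\|p'-p\|$.

Replacing $q$ by $q'$ increases the integrand by at most
$$\psi(w)=\min\Big\{\Lambda,\ \Big(\log\frac{q(w)}{q'(w)}\Big)_+\Big\},$$
so $J(p\,|\,q')\le J(p\,|\,q)+p\psi$. Wherever $\psi(w)>0$,
$$1-\frac{q'(w)}{q(w)}\ge1-e^{-\psi(w)}\ge\frac{\psi(w)}{1+\Lambda}.$$
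Therefore $q\psi\le(1+\Lambda)\|q-q'\|\le2\Lambda\|q-q'\|$. □

## B. Details of the Lower Bound Construction

*Proof of Lemma 4.1.* Fix a deterministic policy $d$. In lane $1$, it moves the position by a map $\varphi$ with $\varphi(x)\in\{x,x+2,0\}$.

The orbit of any $x$ ends in a cycle of some length $p\le L$. This cycle can be listed in order as $y,y+2,\dots,y+2(p-1)$. Indeed, if it contains $0$, take $y=0$. If it does not, then either $p=1$ or all its steps are $+2$.

Choose $e_0\in[1,L]$ with $\varphi^{e_0}(x)=y$. For $e=e_0+ip+r$, where $0\le r<p$ and $0\le i<\lceil L/p\rceil$, we have $e<3L$ and
$$\varphi^e(x)-e=y-e_0+(r-ip)\pmod L .$$
The numbers $r-ip$ fill an interval of at least $L$ consecutive integers. Hence $\varphi^e(x)-e$ takes every value in $\mathbb Z_L$ as $e$ ranges over $[1,3L)$.

Start at $(1,x)$, and let $t\in[3L,4L]$. For each $e\in[1,3L)$, the event that the lane flips exactly once by time $t$, entering lane $0$ at time $e$, has probability
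$$\frac1L\Big(1-\frac1L\Big)^{t-1}\ge\frac1{256L}.$$
On this event, the state at time $t$ is $(0,\varphi^e(x)+t-e)$. Thus $P_d^t\big((1,x),(0,z)\big)\ge1/(256L)$ for every $z$.

From lane $0$, the chain enters lane $1$ within $L$ steps with probability at least $\frac12$. It follows that
$$P_d^{4L}\big(s,(0,z)\big)\ge\frac1{512L}\qquad\text{for all }s,z .$$
Every state of lane $1$ can be reached from lane $0$, so $P_d$ is irreducible. Moreover, $\delta(P_d^{4L})\le511/512$ and $(511/512)^{750}<1/4$. Hence $t_{\rm mix}(d)\le3000L$. □
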